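\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\esp}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\mass}{\mathsf m}
\newcommand{\e}{\mathrm e}
\def\d{\mathrm d}

\begin{document}

\title{Large deviations of the tail empirical process for long memory
stochastic volatility sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the long memory stochastic volatility model with heavy tailed noise, the
tail empirical process with random levels and the Hill estimator have the same
weak limits as for independent data. We ask whether they also have the same
probabilities of large errors. They do not, once the number $k$ of extremes
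exceeds a power of $\log n$. The process then satisfies a large deviation
principle with speed $k^{2-2H}\log^2(n/k)$ and an explicit nonconvex rate
function, where $H$ is the Hurst exponent. The upper deviations of the Hill
estimator have the still smaller speed $k^{2-2H}\log^{2H}(n/k)$, and we locate
the point at which its moderate deviations leave the i.i.d.\ regime. If the
random levels are instead chosen block by block, the i.i.d.\ large deviations
are recovered for every $H$, at no cost in asymptotic variance.
\end{abstract}

\section{Introduction}
This article studies the probability that the extremes of a long memory
sequence give a wrong picture of its tail. For independent data, large
deviations of the Hill estimator go back to \cite{Cheng}, concentration
inequalities were obtained in \cite{BT}, and recent large and moderate
deviation bounds can be found in \cite{GPZ}. In that setting an error of fixed
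size is exponentially unlikely in the number of extremes used.

We work with the following model. Let $\{X_j,\ j\in\mathbb Z\}$ be a centered
stationary Gaussian process with Hurst exponent $H\in(1/2,1)$, and put
$D=2-2H$. We assume that
\begin{equation}\label{eq:lrd}
\rho_j=\cov(X_0,X_j)=\int_{-\pi}^{\pi}\e^{\mathrm ij\lambda}f(\lambda)\,\d\lambda
\sim c_0j^{-D},\qquad f(\lambda)=|\lambda|^{D-1}f_0(\lambda),
\end{equation}
where $c_0>0$ and $f_0$ is continuous and positive on $[-\pi,\pi]$. Fractional
Gaussian noise and invertible ARFIMA processes are examples. Let $\{Z,Z_j\}$ be
i.i.d.\ positive random variables, independent of $\{X_j\}$, with a continuous
distribution function and
\begin{equation}\label{eq:rv}
\pr(Z>x)=x^{-\alpha}\ell(x),
\end{equation}
where $\alpha>0$ and $\ell$ is slowly varying. Put $\gamma=1/\alpha$. We observe
\[
Y_j=\e^{X_j}Z_j,\qquad j=1,\dots,n .
\]
These are the absolute returns in the \emph{Long Memory in Stochastic
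Volatility} (LMSV) model of \cite{BCL}. Breiman's Lemma gives
$\pr(Y_0>x)\sim\esp[\e^{\alpha X_0}]\pr(Z>x)$. Let $k=k_n$ be integers with
\begin{equation}\label{eq:k}
k\to\infty,\qquad n/k\to\infty ,
\end{equation}
define $u_n$ by $n\pr(Y_0>u_n)=k$, and set
\[
h=\log u_n\sim\gamma\log(n/k).
\]
Conditions (\ref{eq:lrd})--(\ref{eq:k}) are in force throughout. With
$Y_{1:n}<\dots<Y_{n:n}$ the order statistics, the tail empirical distribution
function with random levels and the Hill estimator are
\[
\hat T_n(s)=\frac1k\sum_{j=1}^n1_{\{Y_j>Y_{n-k:n}(1+s)\}},\qquad
\hat\gamma_n=\frac1k\sum_{i=1}^k\log\frac{Y_{n-i+1:n}}{Y_{n-k:n}} .
\]

Kulik and Soulier \cite{KS} proved that at the deterministic level $u_n$ the
tail empirical process is affected by long memory if $k\rho_n\to\infty$. They
also proved that the random level removes this effect: under a second order
condition, $\hat T_n$ and $\hat\gamma_n$ have their i.i.d.\ limits, at rate
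$\sqrt k$, for every $H$. Their approach was later extended to models with
leverage \cite{BIK} and to sequential processes \cite{BGK}. All these results
concern weak convergence. We know of no result on large or moderate deviations
of these statistics under long memory.

The random level helps because, in the central limit regime, long memory acts
as a random scale factor common to the whole sample, and this factor cancels in
ratios of order statistics. It is natural to ask how far into the tails the
cancellation extends. We find that it is defeated by a \emph{burst} of
volatility, that is, a stretch of at most about $k$ observations over which
$X_j$ rises to a height of order $h$. Ordinary values of the noise then appear
among the extremes, and no global rescaling removes them. Under long memory a
burst is far more likely than $\e^{-ck}$.

The resulting dichotomy for $\hat T_n$ is described in Section~\ref{sec:tep}.
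Its boundary lies at a power of $\log n$, so that long memory prevails even in
most of the zone $k\rho_n\to0$. The Hill estimator has a different speed and a
different boundary (Section~\ref{sec:hill}). In Section~\ref{sec:moderate} we
show that its upper tail is asymptotically the i.i.d.\ one up to an explicit
multiple of $k^{(1-H)/(2H)}h$ standard deviations, and no further. In
Section~\ref{sec:local} we show that the loss of exponential rates can be
avoided by using one random level in each of $k$ blocks.

Several ideas come from elsewhere. That rare events of strongly correlated
Gaussian fields are produced by a shift of the mean, at a cost given by a
capacity, is known from \cite{BD}, \cite{Sz} and \cite{MS}. From this literature
we also take the splitting into a local and a global field, the use of Gaussian
concentration for the latter, and the entropy lower bound. The constant for the
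Hill estimator comes from the optimization that governs overflow in a queue with
fractional Brownian input \cite{Norros}, \cite{DO}. The competition between a
Gaussian term and a concave term is the one found in \cite{Nagaev} for sums of
variables with stretched exponential tails. Tail estimators built on the two
largest values in each block are due to \cite{DPR} and \cite{Qi}.

\section{Results}
\subsection{Tail empirical process}\label{sec:tep}
Write $W_j=\log Y_j$ and $t_n=\log Y_{n-k:n}$. We identify $\hat T_n$ with the
measure
\[
\hat\mu_n=\frac1k\sum_{j\le n:\,W_j>t_n}\delta_{W_j-t_n},
\qquad \hat T_n(s)=\hat\mu_n\bigl((\log(1+s),\infty]\bigr).
\]
It belongs to the space $\mathcal P$ of probability measures on $[0,\infty]$,
which is compact for the weak topology. Its limit in probability is the
exponential law $\mu_0$ with mean $\gamma$.

For $y\in[-\infty,\infty]$, let $Q_y$ be the restriction to $[0,\infty]$ of the
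law of $W_0+y$. Thus $Q_{-\infty}=0$ and $Q_\infty=\delta_\infty$. Consider the
representations of $\mu\in\mathcal P$ of the form
\begin{equation}\label{eq:mixture}
\mu=a\mu_0+\int Q_y\,\nu(\d y),
\end{equation}
where $a\in[0,1]$ and $\nu$ is a finite measure on $[-\infty,\infty]$. Let
$\mass(\mu)$ be the infimum of the total mass $\|\nu\|$ over these
representations, with $\inf\emptyset=\infty$. Since $y\mapsto Q_y$ is weakly
continuous, a finite infimum is attained and the sets $\{\mass\le m\}$ are
compact. Moreover, $\mass(\mu)=0$ only for $\mu=\mu_0$. Finally, set
\[
v_n=\frac{k^Dh^2}{c_0},\qquad
\kappa=\frac{\cos(\pi D/2)}{\pi}\int_0^1\{x(1-x)\}^{(D-1)/2}\,\d x .
\]

\begin{thm}\label{thm:ldp}
\begin{enumerate}[(i)]
\item If $k/v_n\to0$, then $\hat\mu_n$ satisfies the large deviation principle
in $\mathcal P$ with speed $k$. The rate function is the relative entropy with
respect to $\mu_0$.
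\item If $k/v_n\to\infty$, then $\hat\mu_n$ satisfies the large deviation
principle in $\mathcal P$ with speed $v_n$ and rate function
\[
\mu\mapsto\frac\kappa2\,\mass(\mu)^{2-2H}.
\]
\end{enumerate}
\end{thm}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item The two cases are $k\ll(\log n)^{2/(2H-1)}$ and $k\gg(\log n)^{2/(2H-1)}$.
Borrowing the terms of \cite{KS}, we call them the \emph{i.i.d.\ zone} and the
\emph{LRD zone}. We do not treat the borderline case $k\asymp v_n$.
\item No second order condition is needed. In the LRD zone the rate function
involves the whole distribution of $Y_0$, and not only its tail index.
\item The rate function in (ii) is not convex. At
$(1-\epsilon)\mu_0+\epsilon\delta_\infty$ it equals $\kappa\epsilon^D/2$.
\item General volatility functions $\sigma(X_j)$ are allowed in \cite{KS}. The
height of a burst depends on the growth of $\sigma$, and we consider only the
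standard choice $\sigma=\exp$.
\end{enumerate}

\subsection{Tail index estimation}\label{sec:hill}
The Hill estimator is the mean of $\hat\mu_n$. The mean is not continuous on
$\mathcal P$, and its upper deviations are more likely than
Theorem~\ref{thm:ldp} would suggest. Let $I(z)=z-\log(1+z)$, and define
\begin{gather*}
C_H=\frac{H(2H-1)}{2c_0H^{2H}(1-H)^{2-2H}},\qquad
w_n=C_H(\gamma k)^{2-2H}h^{2H},\\
\Lambda_n(z)=\min_{0\le y\le z}\bigl\{kI(z-y)+w_ny^{2-2H}\bigr\}.
\end{gather*}

\begin{thm}\label{thm:hill}
For every $z>0$,
\[
-\log\pr\bigl(\hat\gamma_n>\gamma(1+z)\bigr)\sim\Lambda_n(z).
\]
In particular, this quantity is equivalent to $kI(z)$ if
$k\ll(\log n)^{2H/(2H-1)}$, and to $w_nz^{2-2H}$ if $k\gg(\log n)^{2H/(2H-1)}$.
\end{thm}

Here every intermediate sequence is covered. Note that $w_n=o(v_n)$. Hence
there is a range of $k$ in which long memory affects the Hill estimator, while
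$\hat\mu_n$ is still in its i.i.d.\ zone.

Lower deviations depend on the body of the distribution. Put
\[
d(x)=\pr(W_0>x)-\alpha\esp[(W_0-x)_+],\qquad d^*=\sup_xd(x).
\]
Since $d(\infty)=0$ and $d(-\infty)=-\infty$, we have $d^*\ge0$, and if $d^*>0$
the supremum is attained at some point $x_0\in\mathbb R$.

\begin{cor}\label{cor:lower}
Assume that $k/v_n\to\infty$. If $d^*>0$ and $0<z<d^*/\pr(W_0>x_0)$, then
\[
\lim_{n\to\infty}\frac1{v_n}\log\pr\bigl(\hat\gamma_n<\gamma(1-z)\bigr)
=-\frac\kappa2\Bigl(\frac z{d^*}\Bigr)^{2-2H}.
\]
If $d^*=0$, the limit is $-\infty$ for every $z\in(0,1)$.
\end{cor}

\subsection{Moderate deviations}\label{sec:moderate}
We now join Theorem~\ref{thm:hill} to the central limit theorem. To control the
bias we use the second order assumption of \cite{KS}.

\paragraph{Assumption (SO)} For $x\ge1$,
$\pr(Z>x)=cx^{-\alpha}\exp\int_1^x s^{-1}\eta(s)\,\d s$, where
$|\eta|\le C\eta^*$ and $\eta^*$ is positive, nonincreasing, regularly varying
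and tends to zero.

\medskip
We shall require that, for some $\theta_0\in(0,1)$,
\begin{equation}\label{eq:bias}
\sqrt k\,\eta_n\to0,\qquad\text{where }\ \eta_n=\eta^*(u_n^{1-\theta_0}).
\end{equation}
Let $\Gamma_k$ denote a sum of $k$ independent standard exponential variables.
For i.i.d.\ Pareto data, $k\hat\gamma_n/\gamma$ has the law of $\Gamma_k$. Define
\[
x_n^*=\Bigl(\frac H{c_0}\Bigr)^{\frac1{2H}}
\Bigl(\frac{\gamma(2H-1)}{1-H}\Bigr)^{\frac{1-H}H}\,k^{\frac{1-H}{2H}}\,h .
\]

\begin{thm}\label{thm:moderate}
Assume {\rm(SO)} and (\ref{eq:bias}). Let $x_n\to\infty$ with $x_n=o(\sqrt k)$,
and put $p_n=\pr(\sqrt k(\hat\gamma_n-\gamma)>\gamma x_n)$.
\begin{enumerate}[(i)]
\item $-\log p_n\sim\Lambda_n(x_n/\sqrt k)$.
\item If $\limsup x_n/x_n^*<1$ and $x_n\sqrt k\,\eta_n\to0$, then
$p_n\sim\pr(\Gamma_k>k+x_n\sqrt k)$.
\item If $\liminf x_n/x_n^*>1$, then $\limsup(-2x_n^{-2}\log p_n)<1$.
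\end{enumerate}
\end{thm}

Below $x_n^*$, long memory does not change even the first order asymptotics of
$p_n$. Above $x_n^*$, it changes the exponent.

\paragraph{Examples}
Let $\{X_j\}$ be fractional Gaussian noise with variance $\tau^2$, so that
$c_0=\tau^2H(2H-1)$, and let $k\sim n^a$ with $0<a<1$. For $H=3/4$,
Theorem~\ref{thm:hill} reads
\[
\log\pr\bigl(\hat\gamma_n>\gamma(1+z)\bigr)
\sim-\frac{8\gamma^2}{3\sqrt3\,\tau^2}\,\sqrt{kz}\,\log^{3/2}(n/k).
\]

If $\eta^*(x)=x^{-\alpha\beta}$, then (\ref{eq:bias}) holds for
$a<2\beta/(2\beta+1)$, which is the range of exponents allowed in the central
limit theorem of \cite{KS}. For Pareto noise $\beta$ is arbitrary and all bias
conditions hold. Theorem~\ref{thm:moderate} then shows that the normal
approximation to $p_n$ has vanishing relative error throughout the classical
zone $x_n=o(k^{1/6})$ if and only if $H\le3/4$.

Both cases of Corollary~\ref{cor:lower} occur. For Pareto noise,
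$\pr(W_0>x+y)\ge\e^{-\alpha y}\pr(W_0>x)$ for $y\ge0$, so $d^*=0$. In general,
$d^*=0$ means that $\e^{\alpha x}\esp[(W_0-x)_+]$ is nondecreasing. This
function is equivalent to a multiple of $\ell(\e^x)$, so $d^*>0$ whenever $\ell$
tends to zero.

\subsection{Local random levels}\label{sec:local}
Let $r_n=\lfloor n/k\rfloor$, and divide the first $kr_n$ observations into $k$
consecutive blocks of length $r_n$. Let $\Theta_i$ be the logarithm of the ratio
of the largest to the second largest observation in block $i$. Set
\[
\check\mu_n=\frac1k\sum_{i=1}^k\delta_{\Theta_i},\qquad
\check\gamma_n=\frac1k\sum_{i=1}^k\Theta_i .
\]
The estimator $\check\gamma_n$ is the simplest of those studied for independent
data in \cite{Qi}.

\begin{thm}\label{thm:local}
Assume that $\esp[Z^{-\beta_0}]<\infty$ for some $\beta_0>0$. For every
$H\in(1/2,1)$ and every sequence satisfying (\ref{eq:k}), $\check\mu_n$
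satisfies the large deviation principle of Theorem~\ref{thm:ldp}(i), and
$\check\gamma_n/\gamma-1$ satisfies the large deviation principle with speed $k$
and rate function $I$, where $I=\infty$ on $(-\infty,-1]$. If moreover {\rm(SO)}
and (\ref{eq:bias}) hold, then $\sqrt k(\check\gamma_n-\gamma)$ converges weakly
to $\mathcal N(0,\gamma^2)$.
\end{thm}

Thus $\hat\gamma_n$ and $\check\gamma_n$ have the same limiting distribution,
but only the second keeps its exponential rates under long memory. No knowledge
of $H$ is needed to compute it.

\section{Proofs}
We write $V_j=\log Z_j$, $\bar G(y)=\pr(V_0>y)$, $G=1-\bar G$ and
$R=-\log\bar G$. The properties of $R$ that we need are collected in
Lemma~\ref{lem:rv}, at the end of the paper. Let $\mathcal X$ be the
$\sigma$-field generated by $\{X_j\}$. The letters $c,C$ denote positive
constants which do not depend on $n$ and may change from line to line. We often
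use that $w_n=o(v_n)$ and $v_n=o(n^D)$.

\subsection{Gaussian long memory sequences}
If $\Phi$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\var(\Phi)\le\sigma^2,\qquad
\pr\bigl(\pm(\Phi-\esp\Phi)\ge x\bigr)\le\e^{-x^2/(2\sigma^2)},\quad x\ge0;
\end{equation}
see \cite[Chapters 3 and 5]{BLM}. This applies to a supremum of affine
functions of $X_1,\dots,X_n$ whose variances are at most $\sigma^2$.

Let $\bar\rho_j=\sup_{i\ge j}|\rho_i|$. This sequence is nonincreasing and
equivalent to $c_0j^{-D}$. For $j_1<\dots<j_m$ and $p_i\ge0$ we therefore have
\begin{equation}\label{eq:squeeze}
\var\Bigl(\sum_{i=1}^mp_iX_{j_i}\Bigr)\le\sum_{i,l=1}^mp_ip_l\bar\rho_{|i-l|}.
\end{equation}
For $p_i\equiv1$ the right side is equivalent to $c_1m^{2H}$, where
$c_1=c_0/\{H(2H-1)\}$, and so is $\var(X_1+\dots+X_m)$. Computing the latter
variance also from $f$ shows that $c_0|x|^{-D}$ is the Fourier transform of
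$f_0(0)|\lambda|^{D-1}$. With
$\hat\phi(\lambda)=\int\e^{\mathrm i\lambda x}\phi(x)\,\d x$, the energy norm
associated with the kernel $c_0|x-y|^{-D}$ is thus given by
\[
\|\phi\|_D^2=\frac1{4\pi^2f_0(0)}\int|\hat\phi(\lambda)|^2|\lambda|^{1-D}\,\d\lambda
=C\iint\frac{(\phi(x)-\phi(y))^2}{|x-y|^{2-D}}\,\d x\,\d y .
\]
We use two classical descriptions of the Riesz capacity of an interval
(\cite[Chapter II]{Landkof}, \cite[Section 2.2]{FOT}; see also
\cite[Section 1.2.1]{MS}). First, the minimum of
$\iint|x-y|^{-D}p(x)p(y)\,\d x\,\d y$ over probability densities on $[0,1]$ is
$1/\kappa$. It is attained for $p$ proportional to $\{x(1-x)\}^{(D-1)/2}$.
Second,
\begin{equation}\label{eq:dual}
\inf\bigl\{\|\phi\|_D^2:\ \phi\in C_c^\infty(\mathbb R),\ \phi\ge1
\text{ on }[0,m]\bigr\}=\kappa m^D/c_0 .
\end{equation}

The length and the area of the bursts above a height $a$ are
\[
N(a)=\sum_{j=1}^n1_{\{X_j>a\}},\qquad B(a)=\sum_{j=1}^n(X_j-a)_+ .
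\]

\begin{lem}\label{lem:burst}
Fix $\theta,K>0$ and $\delta\in(0,1)$. There exist $c,M>0$ such that the
following holds for large $n$ and all real $m,b\ge n\e^{-Kh}$.
\begin{enumerate}[(a)]
\item $\pr(N(\theta h)\ge m)\le\exp(-cm^Dh^2)$. If $m\ge M$, then $c$ may be
replaced by $(1-\delta)\kappa\theta^2/(2c_0)$. The same bounds hold for any
centered Gaussian vector whose covariance matrix is dominated, as a quadratic
form, by that of $(X_1,\dots,X_n)$.
\item $\pr(B(\theta h)\ge b)\le\exp(-cb^Dh^{2H})$. If $b\ge Mh$, then $c$ may be
replaced by $(1-\delta)C_H\theta^{2H}$.
\item If $Mh\le b\le n$, then
$\pr(B(\theta h)\ge b)\ge\exp\{-(1+\delta)C_Hb^D(\theta h)^{2H}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For every $\epsilon>0$,
\begin{equation}\label{eq:EB}
\esp B(\epsilon h)\le Cn\e^{-\epsilon^2h^2/(2\rho_0)}=o(n\e^{-Kh}).
\end{equation}

(a) We may assume that $m\le n$ is an integer. Take weights $p_i\in[0,C/m]$ with
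sum one, and let $\Phi=\max_{j_1<\dots<j_m\le n}\sum_ip_iX_{j_i}$. If
$N(\theta h)\ge m$, then $\Phi\ge\theta h$. Since
$\Phi\le\epsilon h+CB(\epsilon h)/m$, (\ref{eq:EB}) gives $\esp\Phi=o(h)$,
uniformly in $m$. By (\ref{eq:conc}) and (\ref{eq:squeeze}), the probability is
at most $\exp\{-(\theta-o(1))^2h^2/(2\sigma^2)\}$, where
$\sigma^2=\sum p_ip_l\bar\rho_{|i-l|}$.

Equal weights give $\sigma^2\le Cm^{-D}$. For the sharp constant, truncate and
normalize the optimal density to obtain a bounded density $p$ with energy at
most $(1+\delta/2)/\kappa$, and let $p_i=\int_{(i-1)/m}^{i/m}p$. As
$m\to\infty$, $m^D\sigma^2$ tends to $c_0$ times the energy of $p$, by dominated
convergence. Only upper bounds on variances have been used, which proves the
last assertion.

(b) We have $B(\theta h)\ge b$ if and only if
\[
\Phi:=\max_{A\subset\{1,\dots,n\}}\frac{\sum_{j\in A}X_j}{b+\theta h|A|}\ge1 .
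\]
Since $\Phi\le\epsilon/\theta+B(\epsilon h)/b$, we have $\esp\Phi=o(1)$,
uniformly in $b$. Elementary calculus gives
\begin{equation}\label{eq:norros}
\sup_{x>0}\frac{c_1x^{2H}}{(b+\theta hx)^2}=\frac1{2C_Hb^D(\theta h)^{2H}},
\qquad\text{attained at }x=\frac{Hb}{(1-H)\theta h}.
\end{equation}
By (\ref{eq:squeeze}), the variance of each term in $\Phi$ is at most $C$ times
(\ref{eq:norros}). It is at most $1+\delta/2$ times (\ref{eq:norros}) if $|A|$
exceeds some $m_0(\delta)$. Smaller sets give variances $O(b^{-2})$, which are
below (\ref{eq:norros}) when $b/h$ is large. Now apply (\ref{eq:conc}).

(c) Keep only $A=\{1,\dots,\lceil x\rceil\}$, with $x$ as in (\ref{eq:norros}),
and use the tail of a single Gaussian variable.
\end{proof}

Since $\log(n/k)\sim\alpha h$, the lemma always applies to $m,b\ge ck/h$. Under
(\ref{eq:bias}), the regular variation of $\eta^*$ forces $\log k=O(h)$, so that
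\begin{equation}\label{eq:logn}
\log n=O(h).
\end{equation}
In that case the lemma applies to all $m,b\ge1/h$.

For a finitely supported sequence $g$, write
$\hat g(\lambda)=\sum g_j\e^{\mathrm ij\lambda}$ and
$\|g\|_f^2=(2\pi)^{-2}\int_{-\pi}^\pi|\hat g|^2/f$.

\begin{lem}\label{lem:shift}
The relative entropy of the law of $(X_j+g_j)_{j\le n}$ with respect to that of
$(X_j)_{j\le n}$ is at most $\|g\|_f^2/2$. If $g_j=\phi(j/k)$, with $\phi$
Lipschitz and compactly supported, then $k^{-D}\|g\|_f^2\to\|\phi\|_D^2<\infty$.
\end{lem}

\begin{proof}
The entropy is half the supremum of
$(\sum_{j=1}^n a_jg_j)^2/\var(\sum_{j=1}^n a_jX_j)$ over $a\ne0$. The first
claim follows from Parseval's identity and the Cauchy--Schwarz inequality.

For the second, $k^{-1}\hat g(\lambda/k)\to\hat\phi(\lambda)$ boundedly. So the
frequencies $|\lambda|\le M/k$ contribute in the limit the part of
$\|\phi\|_D^2$ that comes from $[-M,M]$. The other frequencies contribute at most
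\[
Ck^{-D}(M/k)^{-1-D}\int_{-\pi}^\pi\lambda^2|\hat g|^2
\le CM^{-1-D}k\sum_j(g_{j+1}-g_j)^2\le CM^{-1-D}.
\]
Let $M\to\infty$.
\end{proof}

\subsection{Decomposition of the extremes}
We first locate the random level. Fix $\theta\in(0,1/2)$ and let
$\Omega_n=\{|t_n-h|\le\theta h\}$.

\begin{lem}\label{lem:level}
There exists $c>0$ such that, for every $M$ and all large $n$,
\[
\pr(t_n<(1-\theta)h)\le\e^{-Mk}+\e^{-cn^D},\qquad
\pr(t_n>(1+\theta)h)\le\e^{-Mk}+\e^{-cv_n}.
\]
\end{lem}

\begin{proof}
Since $n\bar G(h)\asymp k$, we have $n\bar G((1-\theta/2)h)\gg k$ and
$n\bar G((1+\theta/2)h)\ll k$. Apply Lemma~\ref{lem:burst}(a) to $\{-X_j\}$.
Outside an event of probability $\e^{-cn^D}$, at least $n/2$ indices satisfy
$X_j\ge-\theta h/2$. Given $\mathcal X$, the number of $W_j$ above $(1-\theta)h$
then dominates a binomial variable with mean $\gg k$. Chernoff's bound gives the
first inequality.

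If $t_n>(1+\theta)h$, then either $N(\theta h/2)\ge k/2$, or at least $k/2$ of
the $V_j$ exceed $(1+\theta/2)h$. Apply Lemma~\ref{lem:burst}(a) to the first
event and Chernoff's bound to the second.
\end{proof}

The next lemma is a conditional form of the Markov property of order
statistics. Let $A_n=\{j\le n:W_j>t_n\}$.

\begin{lem}\label{lem:exp}
Let $J\subset\{1,\dots,n\}$ be $\mathcal X$-measurable, and let $\mathcal G$ be
generated by $\mathcal X$, $(V_j)_{j\in J}$, $A_n$ and $t_n$. Given $\mathcal G$,
the variables $R(V_j)-R(t_n-X_j)$, $j\in A_n\setminus J$, are independent and
standard exponential.
\end{lem}

\begin{proof}
Given $\mathcal X$, the $W_j$ are independent and have continuous laws. Fix a
set $A$ of size $k$, and condition also on all $W_j$ with $j\notin A\setminus J$.
This determines $t=\max_{j\notin A}W_j$. The event $\{A_n=A\}$, on which
$t_n=t$, is then either empty or equal to
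$\{V_j>t-X_j\text{ for all }j\in A\setminus J\}$. Conditioning on it preserves
independence. Finally, since $R$ is continuous, $R(V_j)-R(y)$ is standard
exponential given $V_j>y$.
\end{proof}

List these variables in the order of their indices, and complete the list with
auxiliary independent exponential variables. We obtain i.i.d.\ standard
exponential variables $E_1,\dots,E_k$, independent of $\mathcal G$. Write
$\Gamma_m=E_1+\dots+E_m$.

Unless otherwise stated, we choose $J=\{j\le n:X_j>\theta h\}$ and put
\[
N=N(\theta h),\qquad \Delta=\alpha\sum_{j\in J}(W_j-t_n)_+,\qquad
\epsilon_n=\omega((1-2\theta)h),
\]
where $\omega$ is the function of Lemma~\ref{lem:rv}. Then $\epsilon_n\to0$.
Under (SO), $\epsilon_n=O(\eta_n)$ provided $2\theta\le\theta_0$.

On $\Omega_n$ we have $t_n-X_j\ge(1-2\theta)h$ for $j\notin J$. So, if $j$ is
the $i$-th element of $A_n\setminus J$, (\ref{eq:excess}) gives
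\begin{equation}\label{eq:couple}
|\alpha(W_j-t_n)-E_i|\le\epsilon_n(1+E_i).
\end{equation}
Summing over $j$, we obtain on $\Omega_n$
\begin{equation}\label{eq:decomp}
\Delta+(1-\epsilon_n)\Gamma_{(k-N)_+}-k\epsilon_n\le k\hat\gamma_n/\gamma
\le\Delta+(1+\epsilon_n)\Gamma_k+k\epsilon_n .
\end{equation}
The triple $(\Delta,N,1_{\Omega_n})$ is $\mathcal G$-measurable, and hence
independent of $E_1,\dots,E_k$.

\subsection{Proof of Theorem \ref{thm:ldp}}
\subsubsection{Heuristic}
Raising $\{X_j\}$ by about $h$ on an interval of length $mk$ has probability
roughly $\exp(-\kappa m^Dv_n/2)$. Further adjustments of order one on that
interval cost much less, so the heights $y$ relative to the random level can be
given any distribution $\nu$ of mass $m$. The burst then contributes
$\int Q_y\,\nu(\d y)$ to $\hat\mu_n$, and the rest of the sample contributes a
multiple of $\mu_0$. Any other deviation should have probability at most about
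$\e^{-ck}$. This suggests comparing $v_n$ with $k$. We now give the proof.

\subsubsection{The i.i.d.\ zone}
Let $\varphi$ be 1-Lipschitz and bounded by one. By (\ref{eq:couple}), on
$\Omega_n$,
\[
\Bigl|\int\varphi\,\d\hat\mu_n-\frac1k\sum_{i=1}^k\varphi(\gamma E_i)\Bigr|
\le\frac{2N}k+\gamma\epsilon_n\Bigl(1+\frac{\Gamma_k}k\Bigr).
\]
Fix $\delta,M>0$. Since $v_n/k\to\infty$, Lemmas~\ref{lem:burst}(a)
and~\ref{lem:level} and Chernoff's bound show that each of the events
$\{N>\delta k\}$, $\Omega_n^c$ and $\{\epsilon_n\Gamma_k>\delta k\}$ has
probability $O(\e^{-Mk})$. Thus $\hat\mu_n$ is exponentially equivalent to the
empirical measure of $\gamma E_1,\dots,\gamma E_k$. Part (i) follows from
Sanov's theorem \cite[Theorems 4.2.13 and 6.2.10]{DZ}.

\subsubsection{The LRD zone: upper bound}
Since $k/v_n\to\infty$, we can choose $\lambda_n\to0$ so slowly that
$K_n:=2\pi\sup_{|\lambda|>\lambda_n}f(\lambda)$ is $o(k/v_n)$. Write
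$X_j=\xi_j+\zeta_j$, where $\xi$ and $\zeta$ are independent stationary Gaussian
processes with spectral densities $f1_{\{|\lambda|\le\lambda_n\}}$ and
$f1_{\{|\lambda|>\lambda_n\}}$. The covariance matrices of $\zeta$ have operator
norm at most $K_n$.

\paragraph{Step 1: concentration.}
Let $S=\sum_{j\le n}1_{\{\zeta_j+V_j>a_j\}}$, where the $a_j$ are real numbers
such that $\esp S\le2k$. We claim that for every $\delta>0$ and large $n$,
uniformly in the $a_j$,
\begin{equation}\label{eq:count}
\pr(|S-\esp S|>\delta k)\le C\e^{-ck/K_n}.
\end{equation}
Let $\epsilon\in(0,1)$. Since $R$ is uniformly continuous, there is a smooth
function $R_\epsilon$ with bounded derivative and $|R-R_\epsilon|\le\epsilon$.
Set
\[
\Phi(\zeta)=\Bigl(\sum_{j\le n}\e^{-R_\epsilon(a_j-\zeta_j)}\Bigr)^{1/2}.
\]
Each summand is at most $\e^\epsilon$, so
$|\nabla\Phi|^2\le\e^\epsilon\|R_\epsilon'\|_\infty^2/4$. Hence (\ref{eq:conc})
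holds with $\sigma^2=CK_n=o(k)$. It gives
$|\Phi-(\esp\Phi^2)^{1/2}|\le\epsilon\sqrt k$ outside an event of probability
$2\e^{-ck/K_n}$. Moreover $\e^{-\epsilon}\le\Phi^2/\esp[S|\zeta]\le\e^\epsilon$.
For small $\epsilon$ we conclude that $|\esp[S|\zeta]-\esp S|\le\delta k/2$
outside the same event. Bernstein's inequality, applied given $\zeta$, proves
(\ref{eq:count}).

\paragraph{Step 2: uniformity in the level.}
Let $\bar G_n(y)=\pr(\zeta_0+V_0>y)$ and
\[
S_n(t)=\sum_{j\le n}1_{\{W_j>t\}},\qquad
\bar S_n(t)=\esp[S_n(t)|\xi]=\sum_{j\le n}\bar G_n(t-\xi_j).
\]
Fix an integer $L\ge2$, and define $\tau_i$ by $\bar S_n(\tau_i)=ik/L$ for
$1\le i\le2L$. Apply (\ref{eq:count}) given $\xi$. Outside an event of
probability $C\e^{-ck/K_n}$, we have $|S_n(\tau_i)-ik/L|\le k/L$ for all $i$.
Then $t_n>\tau_{2L}$, and by monotonicity
$\sup_{t\ge t_n}|S_n(t)-\bar S_n(t)|\le2k/L$.

For $m,\delta>0$, let $\mathcal E_n(\delta)$ be the event that
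\[
\sup_{t\ge t_n}|S_n(t)-\bar S_n(t)|\le\delta k,\qquad t_n\ge(1-\theta)h,\qquad
|J'|\le mk,
\]
where $J'=\{j\le n:\xi_j>(1-2\theta)h\}$. Each of $k/K_n$, $k$ and $n^D$ is of
larger order than $v_n$. Hence Lemma~\ref{lem:level}, and
Lemma~\ref{lem:burst}(a) applied to $\xi$, give
\begin{equation}\label{eq:good}
\limsup_{n\to\infty}v_n^{-1}\log\pr(\mathcal E_n(\delta)^c)
\le-(1-2\theta)^2\kappa m^D/2 .
\end{equation}

\paragraph{Step 3: limit points.}
Let $F\subset\mathcal P$ be closed, with $\inf_F\mass>m$. We claim that there is
$\delta>0$ such that, for all large $n$, $\hat\mu_n\notin F$ on
$\mathcal E_n(\delta)$. Together with (\ref{eq:good}), this proves the upper
bound on letting $\theta\to0$ and $m\uparrow\inf_F\mass$.

If the claim fails, then along a subsequence there are $\delta_n\to0$ and
outcomes in $\mathcal E_n(\delta_n)$ with $\hat\mu_n\in F$. For these outcomes
put
\[
\nu_n=\frac1k\sum_{j\in J'}\delta_{\xi_j-t_n},\qquad
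a_n=\frac1k\sum_{j\notin J'}\bar G_n(t_n-\xi_j).
\]
Then $\|\nu_n\|\le m$ and $a_n\le1+\delta_n$.

Since $\var(\zeta_0)\uparrow\rho_0$, $\bar G_n$ converges uniformly to
$\pr(W_0>\cdot)$. By (\ref{eq:potter}) and dominated convergence,
$\bar G_n(y_n+x)/\bar G(y_n)\to\e^{-\alpha x}\esp[\e^{\alpha X_0}]$ for every
sequence $y_n\to\infty$. Hence $\bar G_n(y+x)/\bar G_n(y)\to\e^{-\alpha x}$
uniformly in $y\ge\theta h$. As $t_n-\xi_j\ge\theta h$ for $j\notin J'$, we
obtain for every $x\ge0$
\[
\hat\mu_n((x,\infty])=\frac{\bar S_n(t_n+x)}k+o(1)
=a_n\e^{-\alpha x}+\int\pr(W_0+y>x)\,\nu_n(\d y)+o(1).
\]
The integrand is continuous in $y\in[-\infty,\infty]$. Along a further
subsequence $a_n\to a$ and $\nu_n\to\nu$ weakly. Then $\hat\mu_n$ converges to a
probability measure of the form (\ref{eq:mixture}) with $\|\nu\|\le m$. This
limit lies in $F$, a contradiction.

\subsubsection{The LRD zone: lower bound}\label{sec:lowerbound}
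Let $O\subset\mathcal P$ be open, and let $\mu\in O$ with $\mass(\mu)<m$. It
suffices to show that
\begin{equation}\label{eq:lb}
\liminf_{n\to\infty}v_n^{-1}\log\pr(\hat\mu_n\in O)\ge-\kappa m^D/2 .
\end{equation}
Mixing $\mu$ with a small multiple of $\mu_0$, we may assume that $a>0$ in
(\ref{eq:mixture}). Adding mass at $-\infty$, we may assume that $\|\nu\|=m$.
Approximating the quantile function of $\nu$ and adjusting $a$, we may further
assume that $\nu$ is the image of Lebesgue measure on $[0,m]$ under a compactly
supported Lipschitz function $\chi:\mathbb R\to\mathbb R$.

Fix $\epsilon>0$. There is a compactly supported Lipschitz function $\phi$ with
\[
0\le\phi\le1,\qquad\{\phi=1\}=[0,m],\qquad c_0\|\phi\|_D^2\le\kappa m^D+\epsilon .
\]
Indeed, take a near minimizer in (\ref{eq:dual}) and truncate it to $[0,1]$,
which does not increase its norm. Then multiply it by
$1-\epsilon'\min\{1,\mathrm{dist}(\cdot,[0,m])\}$, with $\epsilon'$ small.

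Define $t^*$ by $n\pr(W_0>t^*)=ak$, so that $t^*=h+O(1)$. With
$j_0=\lfloor n/2\rfloor$, let
\[
g_j=t^*\phi\bigl((j-j_0)/k\bigr)+\chi\bigl((j-j_0)/k\bigr).
\]
This sequence vanishes outside $\mathcal I=\{j:|j-j_0|\le Ck\}$, and
$\mathcal I\subset\{1,\dots,n\}$ for large $n$. Let $\pr'$ be the law of the
sample when $X_j$ is replaced by $X_j+g_j$. By Lemma~\ref{lem:shift} and the
triangle inequality, its relative entropy $\mathcal H_n$ with respect to $\pr$
is at most $(\kappa m^D+\epsilon+o(1))v_n/2$.

We claim that for every real $x$, in $\pr$-probability,
\begin{equation}\label{eq:lln}
\frac1k\sum_{j\le n}1_{\{W_j+g_j>t^*+x\}}\to
a\e^{-\alpha x}+\int\pr(W_0+y>x)\,\nu(\d y).
\end{equation}
Consider first the sum with $g=0$. By (\ref{eq:potter}),
$\bar G(t^*+x-X_0)/\bar G(t^*)\to\e^{\alpha(X_0-x)}$ in $L^1$. By the ergodic
theorem, the conditional mean given $\mathcal X$ therefore tends to
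$a\e^{-\alpha x}$. The conditional variance is $O_P(1/k)$. The indices in
$\mathcal I$ contribute $O(k/n)$ in expectation. So the indices outside
$\mathcal I$ give the first term in (\ref{eq:lln}).

Consider next the shifted sum over $\mathcal I$. Its mean tends to the second
term by dominated convergence, because $t^*(1-\phi)$ vanishes on $[0,m]$ and
tends to infinity elsewhere. By the Hermite expansion, two $[0,1]$-valued
functions of $X_i$ and $X_j$ have covariance at most $|\rho_{i-j}|/\rho_0$.
Hence its variance is $O(k^{-D})$, and (\ref{eq:lln}) follows.

The limit in (\ref{eq:lln}) is continuous, strictly decreasing, and equal to one
at $x=0$. Therefore $t_n-t^*\to0$ and $\hat\mu_n\to\mu$ in $\pr'$-probability.
The entropy inequality
\begin{equation}\label{eq:entropy}
\log\pr(\mathcal A)\ge-(\mathcal H_n+\log2)/\pr'(\mathcal A),
\end{equation}
applied to $\mathcal A=\{\hat\mu_n\in O\}$, gives (\ref{eq:lb}) as
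$\epsilon\to0$. \qed

\subsection{Proof of Corollary \ref{cor:lower}}
If $\mu$ has the form (\ref{eq:mixture}), then
\[
\alpha\int x\,\mu(\d x)=1-\int d(-y)\,\nu(\d y)\ge1-d^*\|\nu\| .
\]
The set of measures with mean at most $\gamma(1-z)$ is closed in $\mathcal P$,
and on it $\mass\ge z/d^*$. Theorem~\ref{thm:ldp} gives the upper bound,
including the case $d^*=0$.

For the lower bound take $\nu=m\delta_{-x_0}$, with $m>z/d^*$ so close to
$z/d^*$ that $a=1-m\pr(W_0>x_0)>0$. Construct $\pr'$ as in
Section~\ref{sec:lowerbound}. We have
\[
\frac1k\sum_{j\le n}\esp[(W_j+g_j-t^*-M)_+]
\le\frac nk\esp[(W_0-t^*-M)_+]+C\,\esp[(W_0+\|\chi\|_\infty-M)_+].
\]
By Potter's bounds, the right side tends to zero as $M\to\infty$, uniformly in
large $n$. Together with $t_n-t^*\to0$ and $\hat\mu_n\to\mu$, this shows that
$\hat\gamma_n\to\gamma(1-md^*)<\gamma(1-z)$ in $\pr'$-probability. Apply
(\ref{eq:entropy}), and let $\epsilon\to0$ and $m\downarrow z/d^*$. \qed

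\subsection{Proof of Theorems \ref{thm:hill} and \ref{thm:moderate}}
We treat two settings together. In the first, $z>0$ is fixed. In the second, the
assumptions of Theorem~\ref{thm:moderate} hold, $z=x_n/\sqrt k$, and we take
$2\theta\le\theta_0$. In both, $\epsilon_n=o(z)$. Put
\[
\psi_n(s)=C_H(\gamma s)^Dh^{2H},\qquad\text{so that}\quad
\Lambda_n(z)=\min_{0\le s\le kz}\{kI(z-s/k)+\psi_n(s)\}.
\]
Since $I(x)/x^2$ is decreasing, $\Lambda_n(az)\ge a^2\Lambda_n(z)$ for
$a\in(0,1)$. Also $\Lambda_n(z)\asymp\min\{kz^2,\psi_n(kz)\}\to\infty$. Since
$I'(x)\le x$, for $0\le s\le kz'$ and $z'\le z$ we have
\begin{equation}\label{eq:q}
kI(z')-kI(z'-s/k)\le q(s):=zs-\frac{s^2}{2k}.
\end{equation}
Chernoff's bound and Stirling's formula give, for bounded $x\ge0$,
\begin{equation}\label{eq:gamma}
\frac{c\,\e^{-kI(x)}}{1+x\sqrt k}\le\pr(\Gamma_k>k(1+x))\le\e^{-kI(x)},
\end{equation}
and, if in addition $x\sqrt k\to\infty$,
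\begin{equation}\label{eq:gamma2}
\pr(\Gamma_k>k(1+x))\sim\frac{\e^{-kI(x)}}{x\sqrt{2\pi k}} .
\end{equation}

Let $\Omega_n'=\Omega_n\cap\{N\le kz/\sqrt h\}$. By Lemma~\ref{lem:burst}(a),
$\pr(N>kz/\sqrt h)\le\exp\{-ch^{D/2}\psi_n(kz)\}$. Since
$\Lambda_n(z)\le C\min(k,w_n)$, Lemma~\ref{lem:level} then gives, for every $M$,
\begin{equation}\label{eq:negligible}
\pr((\Omega_n')^c)=O(\e^{-M\Lambda_n(z)}).
\end{equation}

\subsubsection{Upper bound}
Fix $\delta\in(0,1)$. We show that, for small $\theta$, there are
$z'=z(1-o(1))\le z$ and a variable $U\ge0$, independent of $\Gamma_k$, such that
\begin{gather}
\{\hat\gamma_n>\gamma(1+z)\}\cap\Omega_n\subset\{U+\Gamma_k>k(1+z')\},
\label{eq:inclusion}\\
\pr(U\ge s)\le2\e^{-(1-\delta)\psi_n(s)}+\e^{-2zs}.\label{eq:U}
\end{gather}
The last bound is claimed for large $n$, uniformly in $s\ge akz$, for each fixed
$a>0$.

In the first setting, use Lemma~\ref{lem:exp} with $J=\emptyset$ and
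(\ref{eq:excess}) with $y_0=\theta h$. On $\Omega_n$ this gives
\[
k\hat\gamma_n/\gamma\le\alpha B((1-2\theta)h)+\Gamma_k+\omega(\theta h)(k+\Gamma_k).
\]
So (\ref{eq:inclusion}) holds with $U=\alpha B((1-2\theta)h)$. If
$\gamma s\ge Mh$, then (\ref{eq:U}) follows from the sharp form of
Lemma~\ref{lem:burst}(b). Otherwise $s^Dh^{2H}\ge csh$, and it follows from the
crude form.

In the second setting, take $U=\Delta1_{\Omega_n}$. By (\ref{eq:decomp}),
(\ref{eq:inclusion}) holds with $z'=z-O(\eta_n)$. We have
$U\le\alpha B((1-\theta)h)+\alpha\sum_{j\in J}(V_j)_+$. Since $J$ is independent
of $\{V_j\}$,
\begin{multline*}
\pr(U\ge s)\le\pr\bigl(\alpha B((1-\theta)h)\ge(1-\theta)s\bigr)
+\pr(N\ge s/\sqrt h)\\
+\pr\Bigl(\alpha\sum_{j\le s/\sqrt h}(V_j)_+\ge\theta s\Bigr).
\end{multline*}
Let $s\ge Mh$, with $M$ large. By Lemma~\ref{lem:burst}, each of the first two
terms is at most $\e^{-(1-\delta)\psi_n(s)}$. Since
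$\esp[\e^{\alpha(V_0)_+/2}]<\infty$, the third is at most
$\e^{-\theta s/2}C^{s/\sqrt h}$, which is below $\e^{-2zs}$ because $z\to0$. For
$s<Mh$, we have $\pr(N\ge1)\le\e^{-ch^2}\le\e^{-2zs}$. Hence, for large $n$ and
all $s\ge0$,
\begin{equation}\label{eq:U2}
\pr(U\ge s,\,N\ge1)\le
\min\bigl\{2\e^{-(1-\delta)\psi_n(s)}+\e^{-2zs},\ \e^{-ch^2}\bigr\}.
\end{equation}
This contains (\ref{eq:U}), since $U>0$ implies $N\ge1$.

Now fix an integer $L\ge2$. Put $s_i=ikz'/L$ and $z''=(1-1/L)z'$. Splitting
according to the position of $U$ among the $s_i$, and using (\ref{eq:gamma}),
(\ref{eq:U}) and (\ref{eq:q}), we get
\[
\pr(U+\Gamma_k>k(1+z'))\le\sum_{i=0}^{L-1}\pr(U\ge s_i)\,\e^{-kI(z''-s_i/k)}
\le3L\,\e^{-(1-\delta)\Lambda_n(z'')}.
\]
Here $\Lambda_n(z'')\ge(z''/z)^2\Lambda_n(z)$. By (\ref{eq:negligible}), letting
$L\to\infty$ and $\delta\to0$, we obtain
$-\log\pr(\hat\gamma_n>\gamma(1+z))\ge(1-o(1))\Lambda_n(z)$.

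\subsubsection{Lower bound}
We use (\ref{eq:decomp}) in both settings. Let $k'=k-\lfloor kz/\sqrt h\rfloor$,
so that $k'\sim k$. Fix $\delta\in(0,1)$, and let $s,s'\ge0$ satisfy
$s+s'=(1+\delta)kz$. For large $n$, the events $\{\Delta\ge s\}\cap\Omega_n'$ and
$\{\Gamma_{k'}>k'+s'\}$ together imply $\hat\gamma_n>\gamma(1+z)$. They are
independent, and $k'I(s'/k')\le(k/k')\,kI(s'/k)$. So (\ref{eq:gamma}) gives
\begin{equation}\label{eq:product}
\pr(\hat\gamma_n>\gamma(1+z))\ge
c\,\pr(\{\Delta\ge s\}\cap\Omega_n')\,\e^{-(1+\delta)kI(s'/k)} .
\end{equation}
Let $s_n$ attain the minimum defining $\Lambda_n(z)$. Passing to subsequences,
it is enough to consider two cases.

Suppose first that $\psi_n(kz)/(kz^2)\to\infty$. Then $s_n=o(kz)$ and
$\Lambda_n(z)\sim kI(z)$. Take $s=0$ in (\ref{eq:product}) and let $\delta\to0$.

Suppose next that $\psi_n(kz)=O(kz^2)$. Then $\psi_n(kz)=O(\Lambda_n(z))$. Also
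$(kz/h)^{1-D}\ge ch$, so $kz/h\to\infty$. Take $s=s_n+\delta kz$ and
$s'=kz-s_n$. On $\Omega_n$,
\[
\Delta\ge\alpha\sum_{j\le n}(X_j-(1+2\theta)h)_+1_{\{V_j\ge-\theta h\}} .
\]
Since $\pr(V_0<-\theta h)\to0$, Markov's inequality shows that, given
$\mathcal X$, the sum is at least $(1-\theta)B((1+2\theta)h)$ with probability
at least $1/2$. By Lemma~\ref{lem:burst}(c) and (\ref{eq:negligible}), for small
$\theta$ and large $n$,
\[
\pr(\{\Delta\ge s\}\cap\Omega_n')\ge\tfrac14\e^{-(1+\delta)\psi_n(s)} .
\]
Since $\psi_n(s)\le\psi_n(s_n)+\delta^D\psi_n(kz)$, (\ref{eq:product}) yields
\[
-\log\pr(\hat\gamma_n>\gamma(1+z))
\le(1+\delta)\{\Lambda_n(z)+\delta^D\psi_n(kz)\}+C .
\]
Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:hill} and of
Theorem~\ref{thm:moderate}(i). The two special cases in Theorem~\ref{thm:hill}
correspond to $k/w_n\to0$ and $k/w_n\to\infty$.

\subsubsection{The transition point}
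We are now in the second setting. For $s=akz$ with $a\in(0,1]$,
\[
\frac{q(s)}{\psi_n(s)}=\frac k{w_n}z^{2H}a^{2H-1}(1-a/2).
\]
This is largest at $a^*=(2H-1)/H$. Substituting the value of $w_n$, we find
\begin{equation}\label{eq:ratio}
\max_{0<s\le kz}\frac{q(s)}{\psi_n(s)}=\Bigl(\frac{x_n}{x_n^*}\Bigr)^{2H}.
\end{equation}
Choosing $s=a^*kz$ in the definition of $\Lambda_n(z)$ gives
\[
\Lambda_n(z)\le x_n^2/2-x_n^2\,a^*(1-a^*/2)\bigl\{1-(x_n^*/x_n)^{2H}\bigr\}.
\]
Thus part (iii) follows from part (i).

Assume now the conditions of part (ii), and put $\pi_n=\pr(\Gamma_k>k(1+z))$. We
split the event $\{\hat\gamma_n>\gamma(1+z)\}$ according to the partition into
$\Omega_n^c$, $\Omega_n\cap\{N=0\}$ and $\Omega_n\cap\{N\ge1\}$.

By (\ref{eq:q}) and (\ref{eq:ratio}), $\Lambda_n(z)=kI(z)$ for large $n$. So
$\pr(\Omega_n^c)=o(\pi_n)$, by (\ref{eq:negligible}) and (\ref{eq:gamma2}).

The event $\Omega_n\cap\{N=0\}$ is independent of $\Gamma_k$, and its
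probability tends to one. On it $\Delta=0$. By (\ref{eq:decomp}), its
contribution lies between two quantities of the form
$(1+o(1))\pr(\Gamma_k>k(1+z+O(\eta_n)))$. Since $kz\eta_n\to0$, both are
equivalent to $\pi_n$, by (\ref{eq:gamma2}).

For the third event, condition on $\mathcal G$. By (\ref{eq:inclusion}),
(\ref{eq:gamma}) and (\ref{eq:q}), its contribution is at most
\[
\e^{-kI(z')}\,\esp\bigl[\e^{q(U\wedge kz)}1_{\{N\ge1\}}\bigr]
\le C\e^{-kI(z)}\sum_{s=0}^{\lfloor kz\rfloor}\e^{q(s)}\pr(U\ge s,\,N\ge1).
\]
If $\delta$ is small, (\ref{eq:ratio}) and (\ref{eq:U2}) bound the last
probability both by $3\e^{-(1+\delta)q(s)}$ and by $\e^{-ch^2}$. Taking a
weighted geometric mean bounds it by $3\e^{-q(s)-c\delta h^2/(1+\delta)}$. By
(\ref{eq:logn}), the sum is therefore $o(1/n)$. The contribution is $o(\pi_n)$,
which proves part (ii). \qed

\subsection{Proof of Theorem \ref{thm:local}}
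In block $i$, let $j_i$ be the index of the largest $W_j$, and let $y_i+X_{j_i}$
be the second largest $W_j$. Thus $\Theta_i=V_{j_i}-y_i$. The blocks are
independent given $\mathcal X$. By Lemma~\ref{lem:exp}, applied in each block
with $k=1$ and $J=\emptyset$, the variables $E_i=R(V_{j_i})-R(y_i)$ are i.i.d.\
standard exponential.

Call a sequence of nonnegative variables \emph{negligible} if, for all
$\delta,M>0$, it exceeds $\delta k$ with probability $O(\e^{-Mk})$. By the
theorems of Sanov and Cram\'er and exponential equivalence, both large deviation
principles follow if $\sum_i|\alpha\Theta_i-E_i|$ is negligible. For every large
fixed $y_0$, (\ref{eq:excess}) gives
\[
\sum_i|\alpha\Theta_i-E_i|\le\omega(y_0)(k+\Gamma_k)
+(\alpha+R(y_0))\sum_i(y_0+1-y_i)_+ .
\]
Since $\omega(y_0)$ is arbitrarily small, it suffices to show that
$\sum_i(h/4-y_i)_+$ is negligible. Let $V_i'$ be the second largest $V_j$ in
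block $i$, and let $O_i$ be the difference between the largest and the smallest
$X_j$ in that block. Then $y_i\ge V_i'-O_i$, so that
\begin{equation}\label{eq:two}
(h/4-y_i)_+\le(3h/4-V_i')_++\frac4h(O_i-h/4)_+^2 .
\end{equation}

\paragraph{The noise term.}
We have $\pr(V_1'\le y)\le r_nG(y)^{r_n-1}$, and $G(y)\le C\e^{\beta_0y}$ by
Markov's inequality. Since $h\sim\gamma\log r_n$, we also have
$r_n\bar G(3h/4)=r_n^{1/4+o(1)}$. Hence, for any fixed integer $p$ and uniformly
in $x\ge0$,
\[
\pr(3h/4-V_1'>x)\le r_nG(3h/4)^{r_n-1-p}\,C^p\e^{p\beta_0(3h/4-x)}
=o(1)\,\e^{-p\beta_0x}.
\]
So $\esp[\exp\{\lambda(3h/4-V_1')_+\}]\to1$ for every $\lambda>0$. The $V_i'$ are
i.i.d., and Chernoff's bound shows that the sum of the first terms in
(\ref{eq:two}) is negligible.

\paragraph{The volatility term.}
We can write
\[
\Phi:=\Bigl(\sum_i(O_i-h/4)_+^2\Bigr)^{1/2}
=\sup\sum_ia_i(X_{l_i}-X_{l_i'}-h/4),
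\]
where the supremum is over $a_i\ge0$ with $\sum a_i^2\le1$, and over $l_i,l_i'$
in block $i$. We claim that the variances of these sums are bounded uniformly
in $n$. Each of them equals $\int|P|^2f$, where
$P(\lambda)=\sum_ia_i(\e^{\mathrm il_i\lambda}-\e^{\mathrm il_i'\lambda})$.

For low frequencies, factor $P(\lambda)=(1-\e^{\mathrm i\lambda})P_1(\lambda)$.
The coefficients of $P_1$ are bounded by $a_i$ on block $i$ and vanish outside
the blocks, so $\int|P_1|^2\le2\pi r_n$. Hence
\[
\int_{|\lambda|\le1/r_n}|P|^2f\le Cr_n^{-1-D}r_n\le C .
\]
For the other frequencies we use the following inequality of \cite{MV}: if the
real numbers $l_i$ are at mutual distance at least $r$, then
\[
\int_{-T}^T\Bigl|\sum_ia_i\e^{\mathrm il_i\lambda}\Bigr|^2\d\lambda
\le(2T+2\pi/r)\sum_ia_i^2 .
\]
Separating even from odd blocks, and the $l_i$ from the $l_i'$, we get
$\int_{-T}^T|P|^2\le CT$ for $T\ge1/r_n$. Thus the range $T/2<|\lambda|\le T$
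contributes at most $CT^D$. Summing over $T=\pi2^{-p}\ge1/r_n$, $p\ge0$, proves
the claim.

Moreover $\esp\Phi^2\le Ckr_n^2\e^{-ch^2}=o(k)$. By (\ref{eq:conc}),
$\pr(4\Phi^2/h>\delta k)\le\e^{-c\delta kh}$ for large $n$. So the sum of the
second terms in (\ref{eq:two}) is negligible as well.

\paragraph{Asymptotic normality.}
Let $\theta=\theta_0/3$. By (\ref{eq:logn}) and a union bound, with probability
tending to one we have $\max_{j\le n}|X_j|\le\theta h$ and
$\min_iV_i'\ge(1-\theta)h$. Indeed, the two events fail with probabilities at
most $2n\e^{-ch^2}$ and $n\exp(-r_n^{\theta/2})$. When both hold,
$y_i\ge(1-\theta_0)h$ for all $i$, and (\ref{eq:excess}) gives
$|k\check\gamma_n/\gamma-\Gamma_k|\le C\eta_n(k+\Gamma_k)=o_P(\sqrt k)$. The
central limit theorem for $\Gamma_k$ completes the proof. \qed

\subsection{Regular variation}
\begin{lem}\label{lem:rv}
The function $R$ is uniformly continuous on $\mathbb R$, and for all real $x,y$,
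\begin{equation}\label{eq:potter}
\bar G(y-x)\le C\e^{2\alpha x_+}\bar G(y).
\end{equation}
There is a nonincreasing function $\omega$, tending to zero at infinity, with
the following property. For all large $y_0$ and all $v\ge y$, writing
$E=R(v)-R(y)$,
\begin{multline}\label{eq:excess}
-R(y_0)1_{\{y<y_0\}}-\omega(y_0)(1+E)\le\alpha(v-y)-E\\
\le\alpha(y_0-y)_++\omega(y_0)(1+E).
\end{multline}
Under {\rm(SO)}, $\omega(y)=O(\eta^*(\e^y))$.
\end{lem}

\begin{proof}
Define
\[
\omega(y_0)=2\sup_{v\ge y\ge y_0}\frac{|R(v)-R(y)-\alpha(v-y)|}{1+\alpha(v-y)} .
\]
This tends to zero by Potter's bounds \cite[Theorem 1.5.6]{BGT}. Under (SO) the
numerator equals $|\int_y^v\eta(\e^s)\,\d s|$, which gives the stated rate.

For large $y_0$ and $v\ge y\ge y_0$ we have
$R(v)-R(y)\le\omega(y_0)+2\alpha(v-y)$. Since $R$ is continuous and
nondecreasing, with $R(-\infty)=0$, this yields both the uniform continuity and
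(\ref{eq:potter}).

Suppose that $\omega(y_0)\le1$. If $y\ge y_0$, then $x=|\alpha(v-y)-E|$ satisfies
$2x\le\omega(y_0)(1+E+x)$. Hence $x\le\omega(y_0)(1+E)$, which is
(\ref{eq:excess}). If $y<y_0$, apply this bound to the pair $v\vee y_0$, $y_0$.
The replacement decreases $v-y$ by an amount in $[0,y_0-y]$, and decreases $E$
by an amount in $[0,R(y_0)]$. This proves (\ref{eq:excess}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGK} A. Betken, D. Giraudo and R. Kulik. Change-point tests for the
tail parameter of long memory stochastic volatility time series.
arXiv:2006.02667, 2020.
\bibitem{BIK} C. Bilayi-Biakana, G. Ivanoff and R. Kulik. The tail empirical
process for long memory stochastic volatility models with leverage.
\emph{Electron. J. Stat.} 13, 2019.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular
Variation}. Cambridge University Press, 1987.
\bibitem{BD} E. Bolthausen and J.-D. Deuschel. Critical large deviations for
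Gaussian fields in the phase transition regime, I. \emph{Ann. Probab.} 21, 1993.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{BT} S. Boucheron and M. Thomas. Tail index estimation, concentration
and adaptivity. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{BCL} F. J. Breidt, N. Crato and P. de Lima. The detection and
estimation of long memory in stochastic volatility. \emph{J. Econometrics} 83,
1998.
\bibitem{Cheng} S. Cheng. Large deviation theorem for Hill's estimator.
\emph{Acta Math. Sinica (N.S.)} 8, 1992.
\bibitem{DPR} Yu. Davydov, V. Paulauskas and A. Ra\v{c}kauskas. More on
$p$-stable convex sets in Banach spaces. \emph{J. Theoret. Probab.} 13, 2000.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer, 1998.
\bibitem{DO} N. G. Duffield and N. O'Connell. Large deviations and overflow
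probabilities for the general single-server queue, with applications.
\emph{Math. Proc. Cambridge Philos. Soc.} 118, 1995.
\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and
Symmetric Markov Processes}, 2nd ed. De Gruyter, 2011.
\bibitem{GPZ} M. G\"osgens, B. P. G. van Parys and B. Zwart. Large and moderate
deviations for conservative tail-index estimation. arXiv:2609.31127, 2026.
\bibitem{KS} R. Kulik and P. Soulier. The tail empirical process for long memory
stochastic volatility sequences. \emph{Stochastic Process. Appl.} 121, 2011.
arXiv:1001.2916.
\bibitem{Landkof} N. S. Landkof. \emph{Foundations of Modern Potential Theory}.
Springer, 1972.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan. Hilbert's inequality.
\emph{J. London Math. Soc. (2)} 8, 1974.
\bibitem{MS} S. Muirhead and F. Severo. Percolation of strongly correlated
Gaussian fields I. Decay of subcritical connection probabilities.
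arXiv:2206.10723, 2022.
\bibitem{Nagaev} A. V. Nagaev. Integral limit theorems taking large deviations
into account when Cram\'er's condition does not hold, I. \emph{Theory Probab.
Appl.} 14, 1969.
\bibitem{Norros} I. Norros. A storage model with self-similar input.
\emph{Queueing Systems} 16, 1994.
\bibitem{Qi} Y. Qi. On the tail index of a heavy tailed distribution.
\emph{Ann. Inst. Statist. Math.} 62, 2010.
\bibitem{Sz} A.-S. Sznitman. Disconnection and level-set percolation for the
Gaussian free field. \emph{J. Math. Soc. Japan} 67, 2015.
\end{thebibliography}

\end{document}
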